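\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\newcommand{\ee}{{\mathrm e}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Asymptotically Optimal Tail Latency in Dispatcher-Driven Hyper-Scalable Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dispatcher can protect jobs against long delays by probing the servers or by leaving them spare capacity.
We determine the optimal trade-off between these two resources in a many-server system with first-come-first-served servers, over all dispatcher-driven algorithms with unlimited memory and a given probe rate.
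Performance is measured by the fraction of jobs that are blocked or exceed a limit on the waiting time or queue position. The results are asymptotic, as this limit grows and the probe rate vanishes.

For light-tailed service times satisfying a Cram\'er-type condition, we find the optimal decay exponent, both at fixed load and in a heavy-traffic regime.
It is attained by spending all probes on a subset of the servers and feeding the others blindly. At fixed load, probing all servers regularly is strictly suboptimal.
For regularly varying, lognormal and heavy-tailed Weibull service times, a limit on the waiting time and a fixed load, we find the exact asymptotics, including the constant.
The answer involves the potential-theoretic capacity of an interval, and here it is optimal to probe all servers at equal intervals.
The lower bounds hold for any number of servers, even if a probe reveals the full state of a server. The matching scheme only asks whether a server is idle.
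\end{abstract}

\section{Introduction}

Latency requirements in data centers usually take the form of a tail guarantee: all but a tiny fraction of the jobs must meet a given limit.
Load balancers pursue such guarantees by probing servers, often more than once per job~\cite{Prequal}.
When jobs are small and numerous, only a small fraction of a message per job may be affordable.
This is known as the hyper-scalable regime~\cite{BBL19}.

Van der Boor, Borst and van Leeuwaarden~\cite{BBL21} found the fundamental limit of this regime when no risk at all is accepted.
In their model service times are unit exponential, probes are sent at rate $\delta$ per server, and a job may be admitted only if its queue position is certain to be at most $K$.
The largest throughput per server in a large system is then
\[
\lambda^*(\delta,K)=\delta\,\E\min\{K,\mathrm{Poisson}(1/\delta)\}\le \delta K .
\]
If the load $\lambda$ exceeds $\delta K$, certainty thus forces a constant fraction of the jobs to be blocked.
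Yet round robin, which uses no messages, exceeds the limit with a probability that is exponentially small in $K$.
The authors note that guessing changes the problem \cite[Remark~1]{BBL21}, and they examine non-exponential service times by simulation.
This leaves open what sparse probes are worth to an operator who tolerates rare violations, and how they should be spent.
We answer these questions for both light-tailed and heavy-tailed service times.

\paragraph{Model set-up and timetable scheme}
There are $N$ identical servers, initially empty. Each works in first-come-first-served (FCFS) order whenever it has jobs.
Jobs reach one dispatcher in a Poisson stream of rate $\lambda N$, with $0<\lambda<1$, and are immediately forwarded or blocked.
Service times are independent copies of a positive random variable $X$ with mean one and tail $\bar F$. We write $S_m$ for a sum of $m$ of them.

The dispatcher does not see the service time of an arriving job, and learns about a server only by probing it.
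The reply is instantaneous. It may reveal anything about the jobs sent to that server so far, including their exact service times.
The dispatcher has a clock and unlimited memory, and may randomize.
An algorithm of this kind is called \emph{dispatcher-driven}.
Its \emph{message rate} is the limit superior, as $t\to\infty$, of the expected number of probes in $[0,t]$ divided by $Nt$.

Fix an integer $K\ge1$ and a real $D\ge0$.
A job is \emph{late} if at least $K$ jobs are still ahead of it $D$ time units after its arrival.
For $K=1$ this says that its waiting time exceeds $D$. For $D=0$ it says that its queue position exceeds $K$.
The \emph{failure probability} $\eps$ of an algorithm is the limit superior of the expected number of arrivals in $[0,t]$ that are blocked or late, divided by $\lambda Nt$.
Let $\eps_N^*$ be its infimum over all dispatcher-driven algorithms with message rate at most $\delta$. We study
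\[
\eps^*=\limsup_{N\to\infty}\eps_N^* .
\]
All our lower bounds on $\eps^*$ also hold for $\inf_N \eps_N^*$.

The upper bounds come from a single scheme.
Some servers are probed periodically, and receive jobs according to a fixed timetable whenever they are found idle.
The others are never probed, and receive jobs at equal intervals.

\paragraph{Main contributions}
For light-tailed service times, we show that spare capacity and probes substitute for each other at a constant rate.
At failure level $\ee^{-L}$, a unit of idle time pays for $1/s_L$ jobs and a probe pays for $n_L$ jobs, where $s_L$ and $n_L$ are explicit.
As $K+D$ grows, and under the growth conditions of Theorem~\ref{th:light}, the optimal exponent $L$ is determined by
\[
\frac{1-\lambda}{s_L}+\delta n_L=\lambda .
\]
At fixed load this covers the range from round robin ($\delta=0$) to the threshold $\delta K=\lambda$ of~\cite{BBL21}, where the exponent diverges.
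The optimal scheme runs the probed servers at almost full utilization and leaves the spare capacity to servers that it never probes.
Regular probing of all servers, which is optimal under the certainty requirement of~\cite{BBL21}, gives a strictly smaller exponent inside this range (Proposition~\ref{prop:even}).

For the standard heavy-tailed families, a limit $D$ on the waiting time and a fixed load, Theorem~\ref{th:heavy} shows that
\[
\eps^*\sim \frac{\lambda\,\bar F(D)}{2\delta\, C\!\left(\frac{1-\lambda}{\delta\, b(D)}\right)}
\]
as $D\to\infty$ and $\delta\to0$ at arbitrary relative rates.
Here $b$ is the mean excess function of $X$, and $C(g)$ is the capacity of the interval $[0,g]$ for a kernel determined by the tail of $X$.
In this case it is optimal to probe every server at equal intervals.

In both cases, one-bit replies at predetermined times are asymptotically as good as complete state reports at adaptively chosen times.

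\paragraph{Background on load balancing with sparse feedback}
Gamarnik, Tsitsiklis and Zubeldia~\cite{GTZ18,GTZ20} studied how much memory and communication are needed for the mean delay to vanish.
Schemes with far less than one message per job were introduced in~\cite{BBL19}, and were analyzed for phase-type service times by the cavity method in~\cite{HKV22}.
Those two papers evaluate particular policies.
The closest work to ours is~\cite{BBL21}, which optimizes over all dispatcher-driven algorithms by counting the admissions that one message can justify.
Our lower bound extends that idea by also putting a price on idle time and on late jobs.
Servers that initiate messages can convey information by staying silent~\cite{BZB20,MK}, and our bounds do not apply to them.

Without feedback, round robin has classical optimality properties~\cite{EVW80}. In a large system it produces D/G/1 queues, whose tails are described by~\cite{Kingman64,Pakes75}.
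That light and heavy tails call for different policies is familiar from single-server scheduling~\cite{WZ12}.
We are not aware of earlier results on the optimal tail under a sparse probe budget.

Between two probes of a server, the dispatcher faces an appointment scheduling problem. See~\cite{AAH} for an asymptotic treatment of that problem with mean-value costs.
The energy minimization problem that we meet for heavy tails also occurs in optimal trade execution~\cite{AS13,GSS12,OW13}.
Our heavy-tailed upper bound relies on a uniform single-big-jump theorem of Foss, Palmowski and Zachary~\cite{FPZ05}.

\paragraph{Organization of the paper}
Section~\ref{sec:main} presents a universal lower bound, the timetable scheme and the two optimality theorems.
These theorems are proved in Sections~\ref{sec:light} and~\ref{sec:heavy}.
Section~\ref{sec:concl} lists some open questions.

\section{Main results}\label{sec:main}

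We first give two non-asymptotic results, valid for every service time distribution:
\begin{itemize}
\item a lower bound on the failure probability of any dispatcher-driven algorithm, in terms of one server without feedback (Subsection~\ref{sub:bound});
\item an upper bound on $\eps^*$, provided by the timetable scheme (Subsection~\ref{sub:scheme}).
\end{itemize}
Subsections~\ref{sub:light} and~\ref{sub:heavy} state that these bounds meet asymptotically.

\subsection{Universal lower bound}\label{sub:bound}

A \emph{run} is a maximal sequence of jobs sent to one server with no probe of that server in between.
An \emph{open-loop run} of length $n$ consists of deterministic arrival times $a_1\le\dots\le a_n$, a deterministic time $d_0$ at which the server finishes its earlier work, and independent service times $X_1,\dots,X_n$.
Its departure times are $d_j=\max\{d_{j-1},a_j\}+X_j$. Its idle time and its number of late jobs are
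\[
Y=\sum_{j=1}^n (a_j-d_{j-1})^+,\qquad V=\#\{j: K<j\le n,\ d_{j-K}>a_j+D\}.
\]

\begin{proposition}\label{prop:lower}
Let $u,v,w\ge0$ be such that every open-loop run satisfies
\begin{equation}\label{eq:prices}
n\le u+v\,\E Y+w\,\E V .
\end{equation}
Then, for every $N$, each dispatcher-driven algorithm with message rate at most $\delta$ has a failure probability $\eps$ with
\begin{equation}\label{eq:lower}
\lambda\le u\delta+v(1-\lambda)+(1+v+w)\lambda\eps .
\end{equation}
For a given algorithm, \eqref{eq:prices} is only needed for the arrival patterns that its runs and their initial segments can have.
\end{proposition}

\begin{proof}
Fix one server and a horizon $t$, and disregard jobs arriving after $t$.
Let $X_1,X_2,\dots$ be the service times of the successive jobs at this server, and put $d_0=0$.
Let $\mathcal G_i$ be generated by the arrival process, the randomization of the dispatcher, the sequences of service times at all other servers, and $X_1,\dots,X_i$.

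Until the first probe of the server after it has received job $i+1$, nothing that the dispatcher observes depends on $X_{i+1},X_{i+2},\dots$.
Hence the event that job $i+1$ exists and starts a run belongs to $\mathcal G_i$.
On this event, the length and arrival times of the run are $\mathcal G_i$-measurable, as is $d_i$.
Conditionally on $\mathcal G_i$ the run is therefore open-loop.
Summing \eqref{eq:prices} over the runs gives
\begin{equation}\label{eq:sumruns}
\E J\le u(\E P+1)+v\,\E\bar Y+w\,\E\bar V .
\end{equation}
Here $J$, $P$ and $\bar V$ count the jobs, probes and late jobs of this server, and $\bar Y=d_J-\sum_{j\le J}X_j$.

Let $j_0$ be the last job that is not late.
By time $t+D$ all $J$ jobs have arrived and the jobs up to $j_0-K$ have left, so
\[
d_J\le t+D+K\max_{j\le J}X_j+\sum_{j\text{ late}}X_j .
\]
The expected maximum is $o(t)$, because $\E X<\infty$ and $J$ is at most the total number of arrivals.
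Whether job $j$ exists, and whether it is late, is determined by $\mathcal G_{j-1}$.
Thus $\E\sum_{j\le J}X_j=\E J$ and $\E\sum_{j\text{ late}}X_j=\E\bar V$, which yields
\[
\E\bar Y\le t-\E J+\E\bar V+o(t).
\]
Insert this in \eqref{eq:sumruns} and sum over the servers.
The sum of the terms $\E J$ equals $\lambda Nt$ minus the expected number of blocked jobs.
Dividing by $Nt$ and letting $t\to\infty$ gives \eqref{eq:lower}.
\end{proof}

\subsection{The timetable scheme}\label{sub:scheme}

A \emph{timetable} consists of a frame length $T$ and times $0\le t_1<\dots<t_n\le T-1$ with $t_{j+1}-t_j\ge1$.
The scheme has three further parameters: $x\in[0,1]$, $s>0$ and a slot length $h\in(0,1/2]$.

There are $\lfloor xN\rfloor$ \emph{monitored} servers.
Each goes through consecutive frames of length $T$, and is probed at the start of every frame.
If it is idle, it is granted appointments at times $t_1,\dots,t_n$ after the start of the frame. Otherwise it is granted none in that frame.
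The remaining servers are \emph{blind}: they are never probed, and have an appointment every $1+s$ time units.
All servers start with independent uniform phases.

Time is divided into slots of length $h$.
An appointment opens its server for one job during the next slot.
An arriving job is sent to any open server, and is blocked if there is none.

Put $U=\max_{1\le i\le n}(t_i+X_i+\dots+X_n)$ and $q=\sum_{r\ge1}\PP(U\ge rT)$. Further define
\begin{align*}
p_1&=\sum_{j=K+1}^n\PP\Big(\max_{1\le i\le j-K}\big(X_i+\dots+X_{j-K}-(t_j-t_i)\big)\ge D\Big),\\
p_0&=\PP\Big(\sup_{m\ge1}\big(S_m-(1+s)(m+K-1)\big)\ge D\Big).
\end{align*}

\begin{proposition}\label{prop:upper}
If $x\le\delta T$ and
\begin{equation}\label{eq:supply}
\frac{xn(1-q)}{T}+\frac{1-x}{1+s}\ge\lambda ,
\end{equation}
then $\lambda\eps^*\le xp_1/T+(1-x)p_0$.
\end{proposition}

\begin{proof}
The message rate is at most $x/T\le\delta$.
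Attach an independent service time to every potential appointment, whether or not it is granted or used.
This does not change the law of the system, because the use of an appointment is decided before its service time has any effect.
A job arrives within $2h$ after the appointment that it uses.

Call a frame \emph{safe} if, for every $r\ge1$, the frame that started $rT$ time units earlier (if any) has $U+2h<rT$.
A server is idle at the start of a safe frame.
Indeed, it can only hold jobs from the last frame in which appointments were granted, and these leave within $U+2h$ of the start of that frame.
A frame is unsafe with probability at most $q_h=\sum_{r\ge1}\PP(U+2h\ge rT)$, and $q_h\downarrow q$ as $h\downarrow0$.

Safety depends only on the phase of the server and the service times attached to it.
The number $A'$ of appointments in a given slot that belong to safe frames or blind servers is thus a sum of $N$ independent Bernoulli variables.
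After time $\max\{T,1+s\}$, \eqref{eq:supply} gives $\E A'\ge Nh(\lambda-(q_h-q))-O(1)$.
The number $A$ of arrivals in the next slot is Poisson with mean $\lambda Nh$. At most $(A-A')^+$ of them are blocked, and
\[
\E(A-A')^+\le Nh(q_h-q)+O(\sqrt N).
\]
So the blocked fraction vanishes when $N\to\infty$ and then $h\downarrow0$.

Suppose that the job using appointment $j$ of a frame is late.
The server was idle at the start of the frame, so the $K$-th job before it used an appointment $j'\le j-K$ of the same frame.
Let $i\le j'$ be the appointment that started the busy period of that job. Then
\[
t_i+2h+X_i+\dots+X_{j-K}>t_j+D .
\]
The expected number of late jobs per frame is therefore bounded by a quantity that tends to $p_1$ as $h\downarrow0$.
The same argument bounds the probability that a blind appointment yields a late job by a quantity that tends to $p_0$.
\end{proof}

\subsection{Light-tailed service times}\label{sub:light}

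We use the following assumption. It covers phase-type and gamma distributions, and Weibull distributions with shape at least one.
\begin{enumerate}[label=(L)]
\item $X$ is unbounded, and $\{\theta:\E\ee^{\theta X}<\infty\}=(-\infty,\bar\theta)$ for some $\bar\theta\in(0,\infty]$.
\end{enumerate}
Write $\sigma^2$ for the variance of $X$, and
\[
\Lambda(\theta)=\log\E\ee^{\theta(X-1)},\qquad I(y)=\sup_\theta\,(\theta y-\Lambda(\theta)).
\]
Under (L), $\Lambda(\theta)/\theta$ increases from $0$ to $\infty$ on $(0,\bar\theta)$.
The function $I$ is a strictly convex increasing bijection of $[0,\infty)$, with $I(y)\sim y^2/(2\sigma^2)$ as $y\downarrow0$ and $I(y)/y\to\bar\theta$ as $y\to\infty$.

Put $M=D+K-1$. For $L>0$, let $\theta_L>0$ solve $M\theta+K\Lambda(\theta)=L$, and define
\begin{equation}\label{eq:sn}
s_L=\frac{\Lambda(\theta_L)}{\theta_L},\qquad
m_L=\inf\{m>0: mI(M/m)<L\},\qquad n_L=K+m_L .
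\end{equation}
Informally, $s_L$ is the idle time per job that a blind server needs to keep the risk at $\ee^{-L}$.
Likewise, $n_L$ is the number of jobs that an empty server can be sent at unit rate before that risk is reached.

\begin{theorem}\label{th:light}
Assume \textup{(L)}. Let $(\lambda,\delta,K,D,L)$ vary along a sequence with $M\to\infty$, $L/\log M\to\infty$, $s_L=O(1-\lambda)$ and $\lambda$ bounded away from zero. Put
\[
\Gamma=\frac1\lambda\Big(\frac{1-\lambda}{s_L}+\delta n_L\Big).
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\limsup\Gamma<1$, then $\eps^*\ge\ee^{-(1+o(1))L}$.
\item If $\liminf\Gamma>1$, then $\eps^*=O(\ee^{-L})$, and the timetable scheme achieves this.
\end{enumerate}
\end{theorem}

The theorem identifies the optimal exponent in the two usual regimes.

\begin{corollary}\label{cor:light}
Assume \textup{(L)} and let $M\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
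\item Fix $\lambda$, and let $K/M\to\kappa$ and $\delta M\to\beta\in[0,\infty)$, with $\beta\kappa<\lambda$.
Let $s(\chi)$ and $n(\chi)$ be given by \eqref{eq:sn} with $(M,K,L)$ replaced by $(1,\kappa,\chi)$.
Then $M^{-1}\log(1/\eps^*)$ converges to the unique solution $\chi^*$ of
\begin{equation}\label{eq:chi}
\frac{1-\lambda}{s(\chi)}+\beta\,n(\chi)=\lambda .
\end{equation}
\item Let $\lambda\to1$, with $(1-\lambda)M/\log M\to\infty$ and $\delta M=O(1-\lambda)$. Then
\begin{equation}\label{eq:ht}
\log\frac1{\eps^*}\sim\frac{2(1-\lambda)M}{\sigma^2}+\frac{\delta M^2}{2\sigma^2}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The left side of \eqref{eq:chi} is defined on $(0,\infty)$ if $\kappa>0$, and on $(0,\bar\theta)$ if $\kappa=0$.
It decreases continuously and strictly from $\infty$ to $\beta\kappa$.
For $L=\chi M$ we have $s_L\to s(\chi)$ and $n_L/M\to n(\chi)$.
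Apply Theorem~\ref{th:light} with $\chi$ slightly above and slightly below $\chi^*$.

(ii) Let $L$ be a constant $c>0$ times the right side of \eqref{eq:ht}, so that $L$ is of order $(1-\lambda)M=o(M)$.
Then $s_L\sim\sigma^2L/(2M)$ and $n_L\sim M^2/(2\sigma^2L)$, and hence $\Gamma\to1/c$.
Apply Theorem~\ref{th:light} with $c$ slightly above and slightly below one.
\end{proof}

The first term in \eqref{eq:ht} is the exponent of round robin, and the second is the value of the probes.
As an example at fixed load, take exponential service times, $K=1$ and $\lambda=0.9$.
Round robin has $\chi^*\approx0.193$.
Doubling this exponent takes $\beta\approx0.77$ probes per server per $D$ time units. The scheme spends them all on a fraction $\beta n(\chi^*)\approx0.52$ of the servers.

Such an uneven allocation cannot be replaced by regular probing of all servers.

\begin{proposition}\label{prop:even}
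In the setting of Corollary~\ref{cor:light}\textup{(i)}, let $\beta>0$ and fix $R\ge1$.
There is a $\chi'<\chi^*$ such that the following holds for all large $M$ and all $N$.
Every dispatcher-driven algorithm with message rate at most $\delta$ that probes each server at least once every $R/\delta$ time units has failure probability at least $\ee^{-\chi'M}$.
\end{proposition}

\begin{remark}
For $\kappa>0$, the exponent $\chi^*$ diverges as $\beta\kappa\uparrow\lambda$.
If $\beta\kappa>\lambda$, then $\eps^*=0$ for large $M$.
To see this, use Proposition~\ref{prop:upper} with $x=1$, $n=K$, $t_j=j-1$ and $T=K/\lambda'$, where $\lambda<\lambda'<\min\{1,\beta\kappa\}$.
Then $p_1=0$, and $q\to0$ by the law of large numbers in $L^1$.
The threshold $\delta K=\lambda$ from \cite[Proposition~1(iv)]{BBL21} thus persists for all distributions satisfying (L), even when guesses and complete state reports are allowed.
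\end{remark}

\subsection{Heavy-tailed service times}\label{sub:heavy}

Let $b(y)=\E[X-y\mid X>y]$. We now make the following assumption.
\begin{enumerate}[label=(H)]
\item The distribution of $X$ belongs to the class $\mathcal S^*$, that is, $\bar F>0$ and $\int_0^y\bar F(y-z)\bar F(z)\,\dd z\sim2\bar F(y)$ as $y\to\infty$.
Moreover, for some $\alpha\in(1,\infty]$ and all $z\ge0$,
\begin{equation}\label{eq:mda}
\lim_{y\to\infty}\frac{\bar F(y+z\,b(y))}{\bar F(y)}=k(z):=
\begin{cases}\big(1+\frac z{\alpha-1}\big)^{-\alpha},&\alpha<\infty,\\ \ee^{-z},&\alpha=\infty.\end{cases}
\end{equation}
\end{enumerate}
Regularly varying tails of index $-\alpha<-1$ satisfy (H).
So do lognormal distributions and Weibull distributions with shape below one, both with $\alpha=\infty$; see~\cite{EKM97,Klu88}.

Define the \emph{capacity} $C(g)$ of the interval $[0,g]$ by
\begin{equation}\label{eq:cap}
\frac1{C(g)}=\min_\mu\iint k(|y-z|)\,\mu(\dd y)\,\mu(\dd z),
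\end{equation}
where $\mu$ ranges over the probability measures on $[0,g]$.

\begin{theorem}\label{th:heavy}
Assume \textup{(H)}, let $K=1$ and fix $\lambda\in(0,1)$.
As $D\to\infty$ and $\delta\downarrow0$, at arbitrary relative rates,
\begin{equation}\label{eq:heavy}
\eps^*\sim\frac{\lambda\,\bar F(D)}{2\delta\,C(g)},\qquad g=\frac{1-\lambda}{\delta\,b(D)} .
\end{equation}
The timetable scheme achieves this with every server probed once every $1/\delta$ time units.
For $\alpha=\infty$ the formula reads
\[
\eps^*\sim\frac{\lambda\,\bar F(D)}{2\delta+(1-\lambda)/b(D)} .
\]
\end{theorem}

Lemma~\ref{lem:cap} below shows that $C(0)=1$ and $C(g)\sim g/2$ as $g\to\infty$.
If $\delta\,b(D)\to0$, then \eqref{eq:heavy} becomes $\frac\lambda{1-\lambda}\int_D^\infty\bar F(y)\,\dd y$.
This is the waiting time tail of the D/G/1 queue~\cite{Pakes75}, so such rare probes give no asymptotic gain over round robin.
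If $\delta\,b(D)\to\infty$, it becomes $\frac\lambda{2\delta}\bar F(D)$.
A job larger than $D$ then delays the jobs behind it in its run, of which there are $\lambda/(2\delta)$ on average.

\section{Proofs for light-tailed service times}\label{sec:light}

We write $f\asymp f'$ if the ratio $f/f'$ is bounded away from zero and infinity.

\subsection{Scales and windows}

Since $s_L$ is bounded, we can fix $c>0$ and $\theta_1<\bar\theta$ with $(1+c)\theta_L\le\theta_1$ along the sequence.
On $(0,\theta_1]$ we have $\Lambda''\asymp1$, so both $\Lambda(\theta)$ and $\theta\Lambda'(\theta)-\Lambda(\theta)$ are of order $\theta^2$.
From $L=\theta_L(M+Ks_L)$ and $K\le M+1$ we get
\[
s_L\asymp\theta_L\asymp L/M .
\]
Put $H=M^2/L$, and note that $L=O(M)$ and $M=O(H)$. For real $m>0$ define
\[
\gamma(m)=m\,I^{-1}(L/m)-M=\inf_{\theta>0}\frac{L+m\Lambda(\theta)}\theta-M .
\]
This function is concave and strictly increasing, and it is positive exactly when $m>m_L$.

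Let $m^*=L/(\theta_L\Lambda'(\theta_L)-\Lambda(\theta_L))\asymp H$. Then $I^{-1}(L/m^*)=\Lambda'(\theta_L)$, and therefore
\begin{equation}\label{eq:tangent}
\gamma(m^*)=\frac{L+m^*\Lambda(\theta_L)}{\theta_L}-M=s_L(m^*+K).
\end{equation}
In particular $m_L<m^*$.
For $m>m_L$ and $\theta=(1+c)\theta_L$, positivity of $\gamma(m)$ gives
\[
\theta M<L+m\Lambda(\theta)\le\theta_LM+(m+K)\Lambda(\theta).
\]
Hence $n_L\ge c\,\theta_LM/\Lambda(\theta)$. Together with $n_L\le K+m^*$ this shows that $n_L\asymp H$.

Fix $\eta>0$, and let $\pi$ be the infimum of $\PP(S_m-m>M+\gamma(m))$ over the integers $m\ge\eta H$. We claim that
\begin{equation}\label{eq:pi}
\pi\ge\ee^{-(1+o(1))L}.
\end{equation}
Since $L/m$ is bounded for such $m$, it suffices to consider sequences along which $L/m$ converges.
If the limit is positive, the bound follows from Cram\'er's theorem and the continuity of $I$.
If it is zero, then $M+\gamma(m)\sim\sigma\sqrt{2mL}$.
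The bound then follows from the moderate deviations principle \cite[Theorem~3.7.1]{DZ98}, which gives $\log\PP(S_m-m>z\sigma\sqrt{mL})\sim-z^2L/2$ for fixed $z>0$ when $L\to\infty$ and $L/m\to0$.

A \emph{window} with parameter $m$ is a set of $m+K$ consecutive jobs in an open-loop run.
Every window costs either idle time or risk.

\begin{lemma}\label{lem:window}
Consider a window with parameter $m\ge\eta H$.
Let $Y'$ be the sum of $(a_j-d_{j-1})^+$ over its jobs, and let $V'$ indicate that its last job is late. Then
\[
\E Y'+\frac{\gamma(m)^+}{\pi}\,\E V'\ge\gamma(m).
\]
\end{lemma}

\begin{proof}
Let the window consist of the jobs $i+1,\dots,j$, with $j=i+m+K$. Condition on $X_1,\dots,X_i$, which fixes $d_i$.

Suppose that $a_j+D\le d_i+m+M+\gamma(m)$.
Since $d_{j-K}\ge d_i+X_{i+1}+\dots+X_{i+m}$, job $j$ is then late with probability at least $\pi$.

Otherwise $a_j-d_i>m+K-1+\gamma(m)$.
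Since $Y'\ge a_j-d_i-(X_{i+1}+\dots+X_{j-1})$, the conditional mean of $Y'$ then exceeds $\gamma(m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:light}}

\begin{proof}[Proof of part (a)]
Take $\eta$ so small that $\eta H\le m^*$, and put
\[
m_-=\lfloor\max\{m_L,\eta H\}\rfloor+1,\qquad m_+=\lfloor m^*\rfloor+1,\qquad n_\pm=m_\pm+K .
\]
Then $n_L\le n_-\le n_L+\eta H+1$ and $n_-\le n_+$.
Let $s'=\gamma(m_+)/n_+$. By \eqref{eq:tangent} and the bound $\gamma(m)\le s_L(m+K)$, obtained by taking $\theta=\theta_L$, we have $s'\sim s_L$.
Since $\gamma$ is concave and $\gamma(m_-)>0$, comparison at the two endpoints gives
\begin{equation}\label{eq:chord}
\gamma(r-K)\ge\Big(1+\frac{n_-}{n_+}\Big)s'(r-n_-)\qquad\text{for } n_-\le r\le n_+ .
\end{equation}

Split an open-loop run of length $n$ into windows of $n_+$ jobs and a remainder of $r<n_+$ jobs.
In Lemma~\ref{lem:window}, each full window contributes $s'n_+$.
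If $r\ge n_-$, the remainder is a window too, and contributes at least $s'(r-n_-)$. If $r<n_-$, we ignore it.
In both cases
\[
\E Y+\frac{s'n_+}{\pi}\,\E V\ge s'(n-n_-).
\]
This is \eqref{eq:prices} with $u=n_-$, $v=1/s'$ and $w=n_+/\pi$.
By \eqref{eq:pi} and $L/\log M\to\infty$, we have $1+v+w\le\ee^{(1+o(1))L}$.

Eventually $\Gamma<1$, so that $\delta H=O(\delta n_L)=O(1)$. Therefore
\[
u\delta+v(1-\lambda)\le\lambda\Gamma+O(\eta)+o(1).
\]
For small $\eta$ this stays below $\lambda$ by a positive constant, and \eqref{eq:lower} gives $\eps\ge\ee^{-(1+o(1))L}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Fix a small $\eta>0$. We apply Proposition~\ref{prop:upper} with
\[
s=s_L,\quad n=\lfloor n_L\rfloor,\quad t_j=j-1,\quad T=(1+\eta s)n,\quad x=\min\{1,\delta T\}.
\]
If $m_L<1$, then $p_1=0$. Otherwise Doob's inequality gives
\[
p_1\le n\,\PP\Big(\max_{1\le m\le m_L}(S_m-m)\ge M\Big)\le n\inf_{\theta>0}\ee^{-\theta M+m_L\Lambda(\theta)}=n\ee^{-L}.
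\]
As in~\cite{Kingman64}, $\exp(\theta_L(S_m-(1+s)m))$ is a martingale. Hence
\[
p_0\le\ee^{-\theta_L(M+(K-1)s)}=\ee^{-L+\Lambda(\theta_L)}=O(\ee^{-L}).
\]

It remains to check \eqref{eq:supply}.
The variable $U$ is distributed as $n+\max_{1\le m\le n}(S_m-m)$, and $rT-n\ge r\eta sn$.
Take $\theta=c'\eta s$, with a constant $c'>0$ so small that $\Lambda(\theta)\le\theta\eta s/2$. Doob's inequality gives
\[
\PP(U\ge rT)\le\ee^{-\theta r\eta sn+n\Lambda(\theta)}\le\ee^{-rc'\eta^2s^2n/2}.
\]
Since $s^2n\asymp L$ and $L/\log M\to\infty$, it follows that $q=o(s)$. So eventually $q(1+s)\le\eta s$.

If $x=1$, the left side of \eqref{eq:supply} is $(1-q)/(1+\eta s)\ge1-2\eta s$.
This is at least $\lambda$ for small $\eta$, because $s=O(1-\lambda)$.
If $x=\delta T$, then $1+s$ times the left side of \eqref{eq:supply} equals
\[
1+\delta n\big(s-\eta s-q(1+s)\big)\ge1+(1-2\eta)s\,\delta n .
\]
This is at least $\lambda(1+s)$ as soon as $(1-\lambda)/s+(1-2\eta)\delta n\ge\lambda$.
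For small $\eta$ the latter holds eventually, since $n\sim n_L$ and $\liminf\Gamma>1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:even}}

\begin{proof}
Take $L=\chi^*M$, so that $\Gamma\to1$, $H\asymp M$ and $s_L\asymp1$.
We keep the notation of part (a) above. The constants below do not depend on $\eta$.

Every run now satisfies $a_n-a_1\le R/\delta=O(M)$.
Its job $j$ is late if $X_1+\dots+X_{j-K}>R/\delta+D$.
By the law of large numbers there is thus a constant $R'$ such that $\E V\ge n/4$ whenever $n>R'M$.
These runs satisfy \eqref{eq:prices} for any $w\ge4$.

We claim that, for some constant $c>0$, every run of length $n\le R'M$ contains $O(1)$ disjoint windows, with parameters $m_i\ge m_-$, such that
\begin{equation}\label{eq:better}
\sum_i\gamma(m_i)\ge(1+c)s'(n-n_-)^+ .
\end{equation}
Let $c_1>0$ be a lower bound for $n_-/n_+$. For $n<n_+$ the claim follows from \eqref{eq:chord}.
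Now let $n=jn_++r$, with $j\ge1$ and $0\le r<n_+$, and start from $j$ full windows.
Using the remainder as in part (a) adds at least $(1+c_1)s'(r-n_-)$.
Alternatively, we may merge the remainder with the last full window.
As $\gamma(m)/M$ is a fixed concave and strictly increasing function of $m/M$, the slope of $\gamma$ on $(0,2n_+]$ is at least some constant $c_2>0$. Merging thus adds at least $c_2r$.
The better option exceeds $s'(n-n_-)$ by at least
\[
\max\{c_2r+s'(n_--r),\ c_1s'(r-n_-)\}\ge\min\Big\{s',\frac{c_1c_2}{1+c_1}\Big\}\,n_- .
\]
The right side is of order $M$ and $n\le R'M$, so \eqref{eq:better} follows.

Fix a small $\zeta>0$, and apply Lemma~\ref{lem:window} to these windows with $L$ replaced by $(1-\zeta)L$.
Since $I^{-1}$ is concave, this lowers each $\gamma(m_i)$ by at most $\zeta(M+\gamma(m_i))=O(\zeta M)$.
We obtain \eqref{eq:prices} for all possible runs, with
\[
u=n_-+O(\zeta M),\qquad v=\frac1{(1+c)s'},\qquad w=\ee^{(1-\zeta+o(1))L}.
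\]
Because $\Gamma\to1$,
\[
u\delta+v(1-\lambda)\le\lambda-\frac c{1+c}\cdot\frac{1-\lambda}{s_L}+O(\eta+\zeta)+o(1).
\]
For small $\eta$ and $\zeta$, \eqref{eq:lower} gives $\eps\ge\ee^{-(1-\zeta+o(1))L}$. We may take $\chi'=(1-\zeta/2)\chi^*$.
\end{proof}

\section{Capacity and proofs for heavy-tailed service times}\label{sec:heavy}

\subsection{Properties of the capacity}

Equal probe intervals turn out to be optimal because $C$ is concave.
We derive this from the classical link between capacity and the range of a L\'evy process.

\begin{lemma}\label{lem:cap}
The function $C$ is nondecreasing and concave on $[0,\infty)$, with $C(0)=1$ and $C(g)/g\downarrow1/2$ as $g\to\infty$.
If $\alpha=\infty$, then $C(g)=1+g/2$.
\end{lemma}

\begin{proof}
Monotonicity is clear, and $1\le C(g)\le1/k(g)$ shows that $C$ is continuous at zero.

We have $k(z)=\int\ee^{-\rho z}\nu(\dd\rho)$, where $\nu$ is a gamma distribution or a point mass. Also $\int_0^\infty k(z)\,\dd z=1$.
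The probability density $k(|z|)/2$ therefore has Fourier transform $f(\xi^2)>0$, where
\[
f(y)=\int\frac\rho{\rho^2+y}\,\nu(\dd\rho)
\]
is a Stieltjes function with $f(0)=1$.
The reciprocal of a nonzero Stieltjes function is a Bernstein function \cite[Theorem~7.3]{SSV12}.
Hence $1/f(\xi^2)-1$ is the characteristic exponent of a subordinate Brownian motion $Z$.
This is a symmetric L\'evy process whose $1$-resolvent has density $k(|z|)/2$.

Let $\mathcal R$ be the range of $Z$, started at zero, up to an independent unit exponential time. Let $g>0$.
By \cite[Section~II.2, Theorem~7]{Bertoin96}, the $1$-capacitary measure $\mu_g$ of $[0,g]$ is carried by $[0,g]$ and satisfies
\begin{equation}\label{eq:equil}
\frac12\int k(|y-z|)\,\mu_g(\dd z)=\PP\big((y+\mathcal R)\cap[0,g]\ne\emptyset\big)\quad\text{for almost all }y.
\end{equation}
The right side equals one on $[0,g]$, and the left side is continuous.
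So $\mu_g$ has constant potential on $[0,g]$.
Since the kernel is positive definite, the normalized measure attains the minimum in \eqref{eq:cap}, and $C(g)=\mu_g([0,g])/2$.
Integrating \eqref{eq:equil} over $y$ gives
\[
2C(g)=\E\,\Leb([0,g]-\mathcal R)=g+\E\Big[\Leb(\overline{\mathcal R})+\sum_i\min\{g,\Delta_i\}\Big],
\]
where the $\Delta_i$ are the lengths of the bounded gaps of the compact set $\overline{\mathcal R}$.
This expression is concave in $g$. After division by $g$ it decreases to one, by dominated convergence.
If $\alpha=\infty$, then $Z$ is a Brownian motion and there are no gaps.
\end{proof}

The minimizer for $\alpha=\infty$ was found in~\cite{OW13}. For $\alpha<\infty$, $C$ can be computed from the Riccati equation in~\cite{AS13}.

\subsection{Proof of Theorem~\ref{th:heavy}}

Write $b=b(D)$. Distributions in $\mathcal S^*$ are long-tailed, so $b\to\infty$. Further, $b\bar F(D)=\int_D^\infty\bar F(y)\,\dd y\to0$.
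The convergence in \eqref{eq:mda} is uniform in $z\ge0$, since the functions are monotone and $k$ is continuous and vanishes at infinity.
Put
\[
\ell=\frac\lambda{\delta\,C(g)} .
\]
Lemma~\ref{lem:cap} gives $C(g)\asymp1+g$, so $\ell\asymp\min\{1/\delta,b\}\to\infty$.
We must show that $\eps^*\sim\ell\bar F(D)/2$.
The first step explains how the capacity arises.

\begin{lemma}\label{lem:energy}
Fix $R,\zeta>0$. Eventually, every open-loop run of length $n\le R\ell$ satisfies
\[
\E V\ge\bar F(D)\Big(\frac{n^2}{2C(\E Y/b)}-\zeta\ell n\Big).
\]
\end{lemma}

\begin{proof}
Shift time so that $d_0=0$, and put $G_j=\max_{l\le j}(a_l-l+1)^+$.
This is the idle time that would precede job $j$ if all service times were one.
Clearly $a_j\le j-1+G_j$. Since $Y\ge a_l-(X_1+\dots+X_{l-1})$ for every $l$, we also have $\E Y\ge G_n$.

Fix $\eta>0$. Let $\mathcal E$ be the event that every sum of consecutive terms of $X_1-1,\dots,X_n-1$ is at least $-\eta b$.
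As $n=O(b)$, the strong law gives $\PP(\mathcal E)\to1$, uniformly over the runs considered.
For $i<j$ there is an $l\le i$ with $d_{j-1}\ge G_i+l-1+X_l+\dots+X_{j-1}$. On $\mathcal E$ we thus have
\[
d_{j-1}-a_j\ge X_i-(G_j-G_i)-1-2\eta b .
\]
So, once $\eta b\ge1$, job $j$ is late on $\mathcal E\cap\mathcal B_j$, where
\[
\mathcal B_j=\{X_i>D+G_j-G_i+3\eta b\text{ for some }i<j\}.
\]
Both events are increasing in the independent variables $X_1,\dots,X_n$.
The inequalities of Harris and Bonferroni therefore give
\[
\PP(\mathcal E\cap\mathcal B_j)\ge\PP(\mathcal E)\,\big(1-n\bar F(D)\big)\sum_{i<j}\bar F(D+G_j-G_i+3\eta b).
\]
Here $n\bar F(D)\to0$. By \eqref{eq:mda} and the uniform continuity of $k$, for small $\eta$ we eventually have
\[
\frac{\E V}{\bar F(D)}\ge\sum_{i<j}\Big(k\Big(\frac{G_j-G_i}b\Big)-\frac\zeta R\Big)
\ge\frac{n^2}{2C(G_n/b)}-\frac n2-\frac{\zeta n^2}{2R}.
\]
The last step applies \eqref{eq:cap} to the empirical measure of the points $G_j/b$.
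The lemma follows, because $G_n\le\E Y$, $n\le R\ell$ and $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\zeta\in(0,1/5)$, and choose $g_0$ with $C(g_0)/g_0\le(1+\zeta)/2$.
Let $z\mapsto c_0+c_1z$ be a supporting line of $C$ at $\min\{g,g_0\}$.
By Lemma~\ref{lem:cap}, this line lies above $C$, and
\[
0\le c_0\le C(g_0),\qquad c_1\ge0,\qquad c_0+c_1g\le(1+\zeta)C(g).
\]
For all $z\ge0$,
\[
\frac{n^2}{2C(z)}\ge\ell n-\frac{\ell^2}2C(z)\ge\ell n-\frac{\ell^2}2(c_0+c_1z).
\]
With $R=C(g_0)/\zeta$, Lemma~\ref{lem:energy} thus shows that every open-loop run of length $n\le R\ell$ satisfies
\begin{equation}\label{eq:linear}
(1-\zeta)n\le\frac{\ell c_0}2+\frac{\ell c_1}{2b}\,\E Y+\frac{\E V}{\ell\bar F(D)} .
\end{equation}
A longer run can be cut into at most $1+n/\lfloor R\ell\rfloor$ pieces of length at most $R\ell$.
Conditionally on the earlier service times, each piece is an open-loop run.
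Summing \eqref{eq:linear} over the pieces produces extra copies of $\ell c_0/2$, which add up to at most $\zeta n$.
Hence \eqref{eq:linear} holds for every $n$, with $1-2\zeta$ in place of $1-\zeta$.

After division by $1-2\zeta$ this is \eqref{eq:prices}, with
\[
u\delta+v(1-\lambda)=\frac{\ell\delta(c_0+c_1g)}{2(1-2\zeta)}\le\frac{(1+\zeta)\lambda}{2(1-2\zeta)},
\qquad w=\frac1{(1-2\zeta)\ell\bar F(D)} .
\]
In particular $v=O(1)$, while $w\to\infty$.
Proposition~\ref{prop:lower} gives $\eps\ge(1-5\zeta-o(1))\,\ell\bar F(D)/2$, and $\zeta$ is arbitrary.
\end{proof}

For the upper bound we use \cite[Theorem~2(ii)]{FPZ05}, which in our notation states the following.
If the law of $X$ is in $\mathcal S^*$ and $c>0$, then as $y\to\infty$,
\begin{equation}\label{eq:fpz}
\PP\Big(\max_{1\le m\le n}\big(S_m-m-\varphi(m)\big)>y\Big)\sim\sum_{m=1}^n\bar F(y+1+\varphi(m)).
\end{equation}
This holds uniformly in $n$ and in all $\varphi$ with $\varphi(0)=0$ and $\varphi(m+1)-\varphi(m)\ge c$.

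\begin{proof}[Proof of the upper bound]
Fix a small $c>0$. Take $x=1$, $T=1/\delta$, $n=\lceil(1+c)\lambda T\rceil$ and $G=(1-\lambda-4c)T$.

Draw $n$ independent points from the minimizing measure for $[0,G/b]$.
The expected sum of $k$ over the distances of all pairs is $\binom n2/C(G/b)$.
So there are numbers $0\le G_1\le\dots\le G_n\le G$ with
\begin{equation}\label{eq:points}
\sum_{i<j}k\Big(\frac{G_j-G_i}b\Big)\le\frac{n^2}{2C(G/b)}\le(1+O(c))\frac{n\ell}2 .
\end{equation}
The last step uses $G/b=(1-O(c))g$ and the concavity of $C$.
Define the timetable by
\[
t_j=(1+c)(j-1)+G_j .
\]

For large $T$ we have $(1+c)n+G\le(1-c)T$.
Hence $t_n\le T-1$, and $U\le(1-c)T+W$ with $W=\max_i|\sum_{l=i}^n(X_l-1)|$.
The strong law and uniform integrability give $\E W=o(n)$.
Therefore $q\le\sum_{r\ge1}\PP(W\ge rcT)\le\E W/(cT)\to0$, and \eqref{eq:supply} holds eventually.

For each $j$, apply \eqref{eq:fpz} to $X_{j-1},X_{j-2},\dots,X_1$, with $y=D-1$ and $\varphi(m)=cm+G_j-G_{j-m}$. This gives
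\[
p_1\le(1+o(1))\sum_{i<j}\bar F\big(D+c(j-i)+G_j-G_i\big).
\]
Fix $R\ge1$. There are at most $n\min\{n,Rb\}=O(Rn\ell)$ pairs with $j-i\le Rb$.
By the uniform convergence in \eqref{eq:mda} and by \eqref{eq:points}, they contribute at most $(1+O(c)+o(1))\,n\ell\bar F(D)/2$.

Pairs with $j-i>Rb$ exist only if $n>b$, in which case $b=O(\ell)$. They contribute at most
\[
\frac nc\int_{D+c(Rb-1)}^\infty\bar F(y)\,\dd y=\frac{nb\bar F(D)}c\Big(\int_{cR}^\infty k(z)\,\dd z+o(1)\Big).
\]
The equality holds because $\bar F(D+zb)/\bar F(D)$ and $k(z)$ both integrate to one over $[0,\infty)$.

Letting $R$ grow, we find $p_1\le(1+O(c)+o(1))\,n\ell\bar F(D)/2$.
Since $n/T\to(1+c)\lambda$, Proposition~\ref{prop:upper} gives $\eps^*\le(1+O(c)+o(1))\,\ell\bar F(D)/2$. Finally let $c\downarrow0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have identified the asymptotically best tail guarantee that a dispatcher can obtain from sparse probes, over all dispatcher-driven algorithms.
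The optimal design depends on how large delays arise.
With light tails they build up gradually, and it pays to monitor some servers closely and give the spare capacity to the others.
With heavy tails a long wait is caused by one large job, and all servers can be probed at the same interval.

Several questions remain.
For light tails we have found the exponent but not the prefactor.
For heavy tails we have treated limits on the waiting time only. A large queue limit makes the first $K$ jobs of a run free of risk, and leads to a different variational problem.
The schemes also use knowledge of the load and the service time distribution, and it would be valuable to know whether one scheme can be optimal for both tail classes without it.
Finally, the lower bounds rely on FCFS service and on the absence of server-initiated messages, and it is open how the optimal tail changes when either assumption is dropped.

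\end{document}
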